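# A SHORT PROOF OF CLUSTER RECOVERY ON AN ORDERED GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the vertices of a similarity graph are listed cluster by cluster, clustering reduces to locating the ends of the diagonal blocks. The paper *Clustering Structure Identification with Ordering Graph* does this with a greedy algorithm, BDSL. Its guarantee rests on a theorem describing the shape of the expected two-way cut objective. In this paper, we prove that theorem by one division of a quadratic polynomial by a linear one. The quotients from the two sides of the cut add up to a constant, and the remainders are sums of squares. All cases of the theorem can be read from the resulting identity, for arbitrary cluster sizes and means. The correctness of BDSL and the unique optimality of the true partition follow in a few lines. The turning-point formula in the original statement is false as printed. We give a five-vertex counterexample and prove the correct formula.

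## 1 INTRODUCTION

Many clustering methods represent data by a weighted graph and look for groups with little weight between them. The normalized cut of Shi & Malik (2000) is a standard criterion for this task, but it is hard to optimize in general. Anonymous (n.d.), called the *source* below, first orders the vertices and then inserts cuts into the ordering one at a time. Its Theorem 3.1 describes where the two-way objective rises and falls in a Gaussian block model. Its Theorem 3.2 concludes that the greedy procedure recovers the clusters.

The principle that a best split lies at a true boundary has a long history. It appears for decision trees in Fayyad & Irani (1992). For binary segmentation (Vostrikova, 1981), the closest precedent is Venkatraman (1992, Lemmas 2.2 and 2.3), which gives the analogous shape theorem for the noiseless CUSUM statistic. Kovács et al. (2020) and Londschien et al. (2023) establish piecewise convexity for likelihood-based gains. These results concern other objectives. Dhillon et al. (2004) provide a link by identifying normalized cut with weighted kernel k-means. A proof along that route would pass through a feature map and a weighted vector-valued shape theorem, and would still have to exclude flat pieces and locate the turning point. Zhao (2024) announces guarantees in specific cases for a related split-and-refine algorithm. The text available to us omits the proofs, so we make no comparison with it. The only proof we know for the present objective is that of the source, which expands the objective separately in each case.

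In this paper, we replace those expansions with one identity. While the cut $t$ moves within a cluster,

$$F(t)=\text{constant}+\frac{P}{\text{volume to the left of }t}+\frac{Q}{\text{volume to the right of }t}.$$

Here $P,Q\ge 0$, and each is positive exactly when another cluster lies on its side. The proof uses the polynomial remainder theorem and no result from the works above.

## 2 Review of the Graph Model and Partition

### 2.1 Graph Model

Fix integers $0=c_0<c_1<\dots<c_K=N$. The $k$th cluster is $\{c_{k-1}+1,\dots,c_k\}$, of size $n_k=c_k-c_{k-1}$. We call the elements of $\mathcal C=\{c_1,\dots,c_{K-1}\}$ the *true indexes*.

The weight $w_{ij}$ has distribution $\mathcal N(\mu_k+\beta,\sigma^2)$ when $i$ and $j$ both belong to cluster $k$, including $i=j$. Otherwise it has distribution $\mathcal N(\beta,\sigma^2)$. We assume only that $\mu_k>0$ and $\beta\ge0$. A vertex of cluster $k$ has expected degree $d_k=N\beta+n_k\mu_k>0$.

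### 2.2 Graph Partition

The score of a segment $(a,b]$ is its internal weight divided by its volume, the sum of its degrees. Let $x_l$ be the length of $(a,b]\cap(c_{l-1},c_l]$. The expected internal weight, the expected volume and the resulting score are

$$S=\beta\Big(\sum_l x_l\Big)^2+\sum_l\mu_lx_l^2,\qquad V=\sum_l d_lx_l,\qquad f(a,b)=\frac SV. \tag{1}$$

These formulas also make sense for real endpoints. We write $V(a,b)$ to specify the segment, and put $f(a,a)=0$.

As in the appendix of the source, the "expectation" of a score means this ratio of expectations. The ratio of the Gaussian sums themselves need not be integrable. Corollary 3.2.1 also treats the expectation of that ratio conditional on positive weights.

A set $\mathcal T=\{t_1<\dots<t_m\}\subseteq\{1,\dots,N-1\}$, with $t_0=0$ and $t_{m+1}=N$, has value $J(\mathcal T)=\sum_{j=0}^m f(t_j,t_{j+1})$. The partition problem is

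$$\underset{|\mathcal T|=K-1}{\text{maximize}}\quad J(\mathcal T). \tag{2}$$

## 3 Analysis of the Clustering Algorithm

### 3.1 Two-Block Partition

Fix integers $0\le a<b\le N$, and let

$$F(t)=f(a,t)+f(t,b),\qquad t\in[a,b].$$

Call the segment *pure* if $(a,b)$ contains no true index, and *mixed* otherwise.

To state the turning point we need one more quantity. Take the lengths $x_l$ of a segment $(u,v]$ and replace $x_k$ by $-\sum_{l\ne k}d_lx_l/d_k$, the number that makes $V$ vanish. Denote the resulting value of $S$ by $R_k(u,v)$.

**Theorem 3.1.** *The following statements hold.*

1) *If the segment is pure, then $F(t)=f(a,b)$ for all $t$. In particular, $F\equiv1$ when $K=1$ and $(a,b)=(0,N)$.*

2) *If the segment is mixed, with true indexes $c_p<\dots<c_q$ in $(a,b)$, then $F$ strictly increases on $[a,c_p]$ and strictly decreases on $[c_q,b]$.*

3) *On each remaining piece $[c_{k-1},c_k]$, $p<k\le q$, the function $F$ strictly decreases where $t\le\hat t$ and strictly increases where $t\ge\hat t$. Here*

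$$\hat t=c_{k-1}+\frac{\sqrt P\,V(c_{k-1},b)-\sqrt Q\,V(a,c_{k-1})}{d_k(\sqrt P+\sqrt Q)},\qquad P=R_k(a,c_{k-1}),\quad Q=R_k(c_k,b). \tag{3}$$

*In particular, $F$ decreases on the whole piece if $\hat t\ge c_k$, and increases on the whole piece if $\hat t\le c_{k-1}$.*

Appendix A.1 contains the proof. Taking $(a,b)=(0,N)$ gives Theorem 3.1 of the source, with the correction to $\hat t$ that Section 4.1 shows to be necessary.

Inserting a cut $t$ into the segment changes $J$ by the *reward* $h(a,t,b)=F(t)-f(a,b)$.

**Corollary 3.1.1.** *On a pure segment every reward is zero. On a mixed segment, $h(a,c_p,b)>0$ and every maximizer of the reward is a true index in $(a,b)$.*

*Proof.* The first claim is part 1. On a mixed segment, the reward vanishes at $a$ and $b$, and it is positive at $c_p$ by part 2. By parts 2 and 3, it has no maximum in the interior of a piece. ∎

### 3.2 Block-Diagonal Structure Recovery

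Algorithm 1 restates the procedure of the source. As in its Problem (5), every integer strictly inside a current segment is a candidate.

**Algorithm 1** BDSL (Anonymous, n.d.).

```
Start with T empty.
Repeat K − 1 times:
    Among all segments (a, b] of T and all integers a < t < b,
    choose a triple with the largest reward h(a, t, b).
    Add t to T.
Return T.
```

**Theorem 3.2.** *However ties are broken, BDSL returns $\mathcal C$. Moreover, $\mathcal C$ is the unique solution of Problem (2).*

*Proof.* While $\mathcal T$ is a proper subset of $\mathcal C$, some segment is mixed. By Corollary 3.1.1, the largest reward is then positive and is attained only at true indexes not yet chosen. Hence $K-1$ rounds produce $\mathcal C$.

Now let $\mathcal T\ne\mathcal C$ have $K-1$ elements, so that it misses a true index. Repeatedly cut a mixed segment at its first true index until $\mathcal T\cup\mathcal C$ is reached. Each cut strictly increases $J$. The same set is reached from $\mathcal C$ by cutting pure segments, which leaves $J$ unchanged. Thus $J(\mathcal T)<J(\mathcal T\cup\mathcal C)=J(\mathcal C)$. ∎

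Comparing partitions through refinements is a standard device; see Londschien et al. (2023, Proposition 2) for an analogous conclusion.

The source takes $\beta$ large so that the weights may be regarded as nonnegative. In that regime, recovery also holds if the expectation is taken after dividing.

**Corollary 3.2.1.** *Fix the clusters, the $\mu_k$ and $\sigma$. For integers $a<b$, let $\tilde f(a,b)$ be the expectation of the random score of $(a,b]$, conditional on all weights being positive. For all sufficiently large $\beta$, Theorem 3.2 holds with $\tilde f$ in place of $f$.*

This supplement is proved in Appendix A.2. Neither theorem depends on it.

## 4 Examples and Comparisons

### 4.1 A Five-Vertex Example

Let $(a,b)=(0,N)$. In our indexing, the source sets

$$B_1=\frac{\mu_k+\beta}{\sum_{l<k}n_l^2(\mu_l+\beta)},\qquad B_2=\frac{\mu_k+\beta}{\sum_{l>k}n_l^2(\mu_l+\beta)}.$$

With $s_i=\sqrt{1+B_in_k^2}$, its turning point for $B_1\ne B_2$ reads

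$$\frac{c_{k-1}+c_k}{2}+\frac{(s_1+s_2)^2}{2n_k(B_2-B_1)}. \tag{4}$$

Take cluster sizes $1,2,2$ and $\mu_1=\mu_2=\mu_3=\beta=1$. For the middle cluster, $B_1=1$ and $B_2=1/4$, so (4) equals $2-(\sqrt5+\sqrt2)^2/3\approx-2.44$. The printed theorem therefore asserts that $F$ increases on $[1,3]$. Table 1 shows instead that $F(2)<F(1)$.

Table 1: Values of $F$ computed from (1). The true indexes are 1 and 3.

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $f(0,t)$ | $2/6$ | $6/13$ | $14/20$ | $22/27$ |
| $f(t,5)$ | $24/28$ | $14/21$ | $8/14$ | $2/7$ |
| $F(t)$, rounded | 1.190 | 1.128 | 1.271 | 1.101 |

Formula (3) gives $P=86/49$, $Q=8$ and $\hat t\approx1.69$, in agreement with the table. Increasing $\beta$ does not rescue (4): its value stays the same, while (3) tends to $5/3$.

The example also has $f(1,3)=4/7$. Thus the constant on a pure segment need not be $1$, contrary to part 1 of the source's Corollary 3.1.1.

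### 4.2 Comparison with the Original Proof

The original proof carries out separate computations for the first, last and interior clusters. For an interior cluster, it combines the two scores into one quotient of quadratics, then asserts convexity and states a critical point without derivation. It also loses the between-cluster weights. For example, its Eq. (6) replaces $t(\mu_1+\beta)/(c_1\mu_1+N\beta)$ by $t/c_1$, which for $K\ge2$ requires $\beta=0$. Our proof keeps the two scores apart, so one division covers every cluster, every segment and every $\beta\ge0$.

When $\beta=0$, formulas (3) and (4) differ by one sign. Put $u=\hat t-c_{k-1}$. The equation $V(0,\hat t)/\sqrt P=V(\hat t,N)/\sqrt Q$, which is equivalent to (3), becomes

$$\frac{1+B_1n_ku}{s_1}=\frac{1+B_2n_k(n_k-u)}{s_2}.$$

Its solution is $u=n_ks_2/(s_1+s_2)$, at which both sides equal $(1+s_1s_2)/(s_1+s_2)$. This gives the midpoint if $B_1=B_2$. Otherwise it gives (4) with $(s_1-s_2)^2$ in place of $(s_1+s_2)^2$.

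## 5 Conclusions

Within a cluster, the expected two-way objective is a constant plus two reciprocal volumes with nonnegative coefficients. This identity gives the full shape theorem with a corrected turning point, and hence the recovery and optimality guarantees for BDSL. As in the source, the analysis assumes a correct ordering and concerns the expected objective. Recovery rates for a single noisy graph are a separate question.

## REFERENCES

Anonymous. Clustering structure identification with ordering graph. Manuscript under double-blind review, n.d.

Inderjit S. Dhillon, Yuqiang Guan, and Brian Kulis. Kernel k-means, spectral clustering and normalized cuts. In *Proceedings of KDD*, 2004.

Usama M. Fayyad and Keki B. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8:87–102, 1992.

Solt Kovács, Housen Li, Lorenz Haubner, Axel Munk, and Peter Bühlmann. Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194, 2020.

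Malte Londschien, Peter Bühlmann, and Solt Kovács. Random forests for change point detection. arXiv:2205.04997, 2023 version.

Jianbo Shi and Jitendra Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8):888–905, 2000.

E. S. Venkatraman. *Consistency results in multiple change-point problems*. PhD thesis, Stanford University, 1992.

L. Yu. Vostrikova. Detecting "disorder" in multidimensional random processes. *Soviet Mathematics Doklady*, 24:55–59, 1981.

Weibing Zhao. Block-diagonal guided DBSCAN clustering. arXiv:2404.01341, 2024.

## A Appendix

### A.1 Proof of Theorem 3.1

As polynomials in $x_k$, the function $S$ in (1) is quadratic and $V$ is linear. Division gives

$$f=\frac{\mu_k+\beta}{d_k}\,x_k+\gamma+\frac{R_k}{V}, \tag{5}$$

where $\gamma$ and $R_k$ do not depend on $x_k$. The remainder $R_k$ is the value of $S$ at the root of $V$, so (1) gives $R_k\ge\sum_{l\ne k}\mu_lx_l^2$. Hence $R_k>0$ if the segment meets a cluster other than the $k$th. Otherwise $\gamma=R_k=0$. We omit fractions with zero numerator, so that (5) also holds for the empty segment.

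Let $t$ range over a piece $[a,b]\cap[c_{k-1},c_k]$ of positive length, and apply (5) to $(a,t]$ and $(t,b]$. Only their $k$th lengths vary, and these have a constant sum. Therefore

$$F(t)=\text{constant}+\frac{P}{V(a,t)}+\frac{Q}{V(t,b)}, \tag{6}$$

where $P=R_k(a,t)$ and $Q=R_k(t,b)$ are nonnegative constants. We have $P>0$ exactly when $a<c_{k-1}$, and $Q>0$ exactly when $c_k<b$. As $t$ grows, $V(a,t)$ increases and $V(t,b)$ decreases, both at rate $d_k$.

**Case 0: a pure segment.** Here $P=Q=0$, so $F(t)=F(a)=f(a,b)$. For the whole graph $S=V$, so $f(0,N)=1$.

**Case 1: the first piece of a mixed segment.** Here $P=0<Q$, so $F$ strictly increases.

**Case 2: the last piece of a mixed segment.** Here $Q=0<P$, so $F$ strictly decreases.

**Case 3: an interior piece.** Here $P,Q>0$. The derivative $F'(t)=d_k\big(Q/V(t,b)^2-P/V(a,t)^2\big)$ has the sign of

$$\sqrt Q\,V(a,t)-\sqrt P\,V(t,b)=d_k(\sqrt P+\sqrt Q)(t-\hat t),$$

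with $\hat t$ as in (3). ∎

### A.2 Proof of Corollary 3.2.1

We show that the comparisons in Theorem 3.2 have margins of order at least $1/\beta$, whereas $\tilde f-f=O(\beta^{-2})$. Throughout, $\beta\ge1$, endpoints are integers, and constants depend only on the fixed parameters.

*Margins.* A nonzero $P$ or $Q$ is at least $\min_l\mu_l$. Also $d_k\ge\beta$, and all volumes are $O(\beta)$. Differentiating (6), we obtain $\kappa>0$ such that every mixed segment has $F'\ge\kappa/\beta$ on its first piece and

$$F''(t)=2d_k^2\Big(\frac{P}{V(a,t)^3}+\frac{Q}{V(t,b)^3}\Big)\ge\frac{2\kappa}{\beta}$$

on each piece.

The first bound gives $h(a,c_p,b)\ge\kappa/\beta$. The second gives $F(t-1)+F(t+1)-2F(t)\ge2\kappa/\beta$ for every integer $t\in(a,b)\setminus\mathcal C$, and so $F(t)\le\max F-\kappa/\beta$. Pure segments have zero reward. Thus, whenever $\mathcal T\subsetneq\mathcal C$, some true index beats every false candidate by at least $\kappa/\beta$. The proof of Theorem 3.2 likewise gives $J(\mathcal C)-J(\mathcal T)\ge\kappa/\beta$ for every other feasible $\mathcal T$ in (2).

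*Error.* Let $G$ be the event that all weights are positive. Chebyshev's inequality and a union bound give $\Pr(G^c)=O(\beta^{-2})$. Write the random score as $r=(S+\xi)/(V+\eta)$, where $\xi$ and $\eta$ are centered and have $L^2$ norms at most $N^2\sigma$. We have $V\ge\beta$ and $0\le f\le1$. On $G$ we also have $0\le r\le1$ and

$$r-f=\frac{\xi-r\eta}{V}=\frac{\xi-f\eta}{V}-\frac{(\xi-r\eta)\eta}{V^2}.$$

The last term has integral $O(\beta^{-2})$ over $G$. The term $(\xi-f\eta)/V$ is centered, so its integral over $G$ is minus its integral over $G^c$. By Cauchy–Schwarz, this is $O(\beta^{-1}\Pr(G^c)^{1/2})=O(\beta^{-2})$. Since $\Pr(G)\to1$, we obtain $\tilde f-f=O(\beta^{-2})$.

Each comparison involves a bounded number of scores, so for large $\beta$ none is reversed. ∎
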